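\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\usepackage[toc,page]{appendix}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rmq}{Remark}

\title{The Large-Sample Law of the Gibbs Reference Posterior\\ in Universal Kriging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
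\maketitle

\begin{abstract}
The Gibbs reference posterior on the correlation lengths of a Kriging model is the invariant law of a Gibbs sampler run with incompatible conditionals. It has no known formula, and its statistical meaning has remained open. We determine its fixed-domain limit in dimensions 2 and 3, for random uniform designs, Matérn anisotropic geometric kernels of any noninteger smoothness $\nu$ and polynomial trends of any degree $q$. The parameter space is not truncated. The ratios of the correlation lengths satisfy a Bernstein--von Mises theorem with an explicit variance. Their common scale behaves as if the reference prior had been replaced by $\prod_i d\theta_i/\theta_i$. If $q<\lfloor\nu\rfloor$, its law converges in total variation to the corresponding posterior. If $q\geq\lfloor\nu\rfloor$, all correlation lengths escape to infinity. In both cases, prediction intervals have asymptotically exact frequentist coverage.
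\end{abstract}

\section{Introduction}

Kriging predicts an unknown function by conditioning a Gaussian process on finitely many values. An anisotropic kernel has one correlation length $\theta_i$ per coordinate, and a full-Bayesian analysis needs a distribution on these lengths. With a single length, the standard choice is the reference prior, which yields a proper posterior where the simpler prior $d\theta/\theta$ does not \citep{BDOS01,Mur21}. With several lengths, one may treat them as one block \citep{Pau05,GWB18}.

\citet{Mur18,Mur19} proposed another construction. Each length is updated from its one-dimensional reference posterior given the others, and the invariant law of the resulting Markov chain is called the Gibbs reference posterior. \citet{Mur18} proves that it exists in several Universal Kriging models and finds by simulation that its prediction intervals have nearly nominal coverage. He leaves its statistical meaning and its frequentist properties open. He also conjectures that it exists when the trend has degree less than $\lfloor\nu\rfloor$, where $\nu$ is the Matérn smoothness, and suspects that it fails to exist unless the likelihood vanishes at perfect correlation. \medskip

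We determine what this distribution is when the number $n$ of observations is large. The design is uniformly random, as in those simulations, and the dimension $r$ is 2 or 3.
\begin{itemize}
\item Each $\log(\theta_i/\theta_j)$, $i\neq j$, is asymptotically Normal with variance $r(r+2)/\{\nu(2\nu+r)n\}$, and its credible intervals are confidence intervals.
\item The common scale of the lengths cannot be estimated consistently \citep{Zha04}, so the prior matters even in the limit. The prior that the sampler effectively uses is $\prod_i d\theta_i/\theta_i$.
\item The degree $\lfloor\nu\rfloor$ is a sharp threshold. Below it there is a nondegenerate limit. From it onwards the distribution still exists, but its mass escapes to perfect correlation.
\item Prediction intervals are asymptotically exact on both sides of the threshold.
\end{itemize}

Fixed-domain theory is available for estimators \citep{And10,KS13} and for ordinary posteriors. \citet{Li22} obtains the limiting posterior in the isotropic model, for proper priors with thin tails. \citet{Cas26} proves efficiency and Bernstein--von Mises theorems for a wide class of anisotropic models, with the non-estimable parameters in a compact set. These results start from a joint prior, and here there is none.

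Incompatible samplers have been compared with ordinary ones by perturbation arguments \citep{LGH14}. Such arguments usually need the error per step to be small relative to the spectral gap. Our sampler moves along a narrow ridge by steps of size $n^{-1/2}$, so the relevant gap is of order $1/n$, while the error per step is only known to be $o(n^{-1/2})$. We use inequalities in which this error appears squared. \citet{LLS23} obtained a similar square-root tolerance for graphical models by other means. A second difficulty is that a low likelihood does not by itself imply a low invariant mass, so the chain must be followed over the whole parameter space. \medskip

In Section \ref{Sec:lik} we describe the integrated likelihood, and in Section \ref{Sec:prior} the conditional reference priors. In Section \ref{Sec:main} we state and prove the main result, Theorem \ref{Thm:main}. Section \ref{Sec:pred} deals with prediction. The propositions of Sections \ref{Sec:lik} and \ref{Sec:prior} are proved in the appendices.

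\section{The integrated likelihood}\label{Sec:lik}

\subsection{Setting}

Let $r\in\{2,3\}$, let $\nu>0$ be noninteger, and put $d=\lfloor\nu\rfloor$ and $s=\nu+r/2$. Let $\cP_q$ be the space of polynomials of degree at most $q\geq-1$, and let $p$ be its dimension. Simple, Ordinary and Affine Kriging correspond to $q=-1,0,1$.

The sites $x_1,x_2,\dots$ are independent and uniform on $(0,1)^r$. The continuous Gaussian process $Y$ is independent of them. Its mean lies in $\cP_q$ and its covariance is $\sigma^2\kappa(|\mu(x-x')|)$, where products of vectors are coordinatewise and
\[
\kappa(\rho)=\frac{\rho^\nu\mathcal K_\nu(\rho)}{2^{\nu-1}\Gamma(\nu)},\qquad \mu_i=\frac{2\sqrt\nu}{\theta_i}=e^{u_i}.
\]
We split the parameter $u\in\R^r$ into a scale and an anisotropy:
\[
u=t\mathbf 1+v,\qquad \textstyle\sum_iv_i=0,\qquad\lambda=e^t .
\]
We also write $u=(t,v)$. The true value is $u^0=(t^0,v^0)$.

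Let $y=(Y(x_j))_{j\leq n}$, and let $\Sigma_u$ be the correlation matrix under $u$. For $\xi\in\R^n$ put $\xi(g)=\sum_j\xi_jg(x_j)$ and $\hat\xi(\omega)=\sum_j\xi_je^{i\omega\cdot x_j}$. Call $\xi$ a \emph{contrast} if it annihilates $\cP_q$. Let the $m=n-p$ columns of $W$ be an orthonormal basis of the contrasts. Up to a scalar factor, $W^\top\Sigma_uW$ is the matrix $S_u$ in this basis of the quadratic form
\[
\cV_u(\xi)=\int_{\R^r}|\hat\xi|^2\varphi_u,\qquad \varphi_u(\omega)=(\lambda^2+|e^{-v}\omega|^2)^{-s}.
\]
Integrating out the trend and $\sigma^2$ against their reference prior gives the log-likelihood
\[
\ell(u)=-\tfrac12\log\det S_u-\tfrac m2\log Q_u+\mathrm{const},\qquad Q_u=z^\top S_u^{-1}z,\quad z=W^\top y
\]
\citep[Section 2]{Mur18}. We choose the constant so that $\ell(u^0)=0$. By invariance, we may assume that $Y$ is centered with spectral density $\varphi_{u^0}$.

Every derivative in $u$ satisfies $|\partial^\alpha\varphi_u|\leq C\varphi_u$. Hence, for all $u$ and all $\alpha\neq0$,
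\begin{equation}\label{Eq:der}
\|A_\alpha\|\leq C\quad\text{and}\quad|\partial^\alpha\ell|\leq Cn,\qquad\text{where } A_\alpha=S_u^{-1/2}(\partial^\alpha S_u)S_u^{-1/2}.
\end{equation}
The first-order version of this observation is in \citet[Appendix C]{Mur18}. For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Frobenius norms, and $A^\circ$ is the traceless part of $A$. \medskip

\emph{Convention.} All bounds hold for large $n$, on events whose probability can be taken arbitrarily close to one. The positive constants $c,C,\eta$ may change from line to line. They may depend on that probability, on the model and on quantities declared fixed, but not on $n$ or $u$. Limits are in probability unless otherwise stated.

\subsection{The plateau, the funnel and the ridge}

The trend enters through the exponent
\[
a=\sum_{\beta\in\mathbb N^r:\ q<|\beta|\leq d}(\nu-|\beta|),
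\]
which is positive if $q<d$ and zero otherwise. Let $t_-$ be a smooth nonpositive function of $t$, equal to $t$ for $t\leq-1$ and to $0$ for $t\geq0$. Define
\[
\Psi(u)=\max\{-2\nu v_{\min},\ 2st-\log n\}\geq0,\qquad \Delta(u)=\min_{j\neq l}|\mu(x_j-x_l)|,
\]
\[
\cG=\{\Psi\leq\tfrac{2\nu}r\log n\}=\{\max(e^{-v_{\min}},\lambda)\leq n^{1/r}\},\qquad \cW=\{\Delta\geq n^{1/4}\}.
\]
On $\cW$ the model is nearly white noise. The first proposition says that no model outside $\cG$ is much better than white noise, and that the surface has the shape of a funnel inside $\cG$.

\begin{prop}\label{Prop:global}
There is a level $\ell_\circ=-\frac\nu rn\log n+O(n)$ such that $\ell\leq\ell_\circ$ outside $\cG$ and $\ell\geq\ell_\circ-Cn$ on $\cW$. On $\cG$,
\[
\big|\ell-at_-+\tfrac n2\Psi\big|\leq Cn\log(2+\Psi).
\]
\end{prop}

The center of the funnel has an explicit limit. With $d\varsigma$ the uniform probability on the unit sphere, put
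\[
K(v)=\frac12\log\int|e^{-v}\omega|^{2\nu}\,d\varsigma(\omega),\qquad J=\frac{2\nu(2\nu+r)}{r(r+2)}.
\]
The Hessian of $K$ dominates an average of Hessians of the functions $\frac\nu2\log\sum_i\omega_i^2e^{-2v_i}$, so it is positive definite on $\mathbf 1^\perp$. The moments of $\varsigma$ give $K(v)=\frac J2|v|^2+O(|v|^3)$.

\begin{prop}\label{Prop:center}
Fix $M,\delta>0$.
\begin{enumerate}[(i)]
\item For small enough $\epsilon>0$, the function $(\ell-at_-)/n+K(v-v^0)$ and its first two derivatives are bounded by $\delta$ on $\{|v|\leq M,\ \lambda^{2s}\leq\epsilon n\}$. They tend uniformly to zero on $\{|v|\leq M,\ t\leq M\}$.
\item We have $\partial_t\ell\leq-c\lambda^{2s}$ on $\{\Psi\leq M,\ \lambda^{2s}\geq n^{1-\eta}\}$.
\end{enumerate}
\end{prop}

Define $t_\epsilon$ by $e^{2st_\epsilon}=\epsilon n$, and let $\cT_\epsilon=\{t\leq t_\epsilon,\ |v-v^0|\leq\epsilon\}$. Apply (i) for $t\leq t_{\epsilon'}$ with $\epsilon'$ much smaller than $\epsilon$, and (ii) for $t\geq t_{\epsilon'}$. This gives, for fixed $M$ and $\epsilon$,
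\begin{equation}\label{Eq:steep}
|\nabla\ell|\geq cn\quad\text{on }\{\Psi\leq M\}\setminus\cT_\epsilon .
\end{equation}
For small $\epsilon$ and $t\leq t_\epsilon$, the function $\ell(t,\cdot)$ has a unique maximizer $\hat v(t)$ in $\{|v-v^0|\leq1\}$, and $|\hat v'|\leq C$. We call this curve the ridge and put $\ell_*(t)=\ell(t,\hat v(t))$. By Propositions \ref{Prop:global} and \ref{Prop:center}, $\hat v_n:=\hat v(0)$ is the global maximizer of $\ell(0,\cdot)$, so it can be computed from the data.

Let $\cL_n(t)$ be the log-likelihood ratio of $\cN(0,S_{t,v^0})$ to $\cN(0,S_{u^0})$, evaluated at $z$.

\begin{prop}\label{Prop:ridge}
\begin{enumerate}[(i)]
\item $\sqrt n(\hat v_n-v^0)$ converges in law to $\cN(0,J^{-1}I)$ on $\mathbf 1^\perp$. For fixed $T$, $\sup_{t\leq T}|\hat v(t)-\hat v_n|=o(n^{-1/2})$.
\item We have $|\ell_*(t^0)|\leq C$. There is a constant $T_0$ such that $\ell_*'\leq-1$ on $[T_0,t_\epsilon]$ and $|\ell_*'(t)-a|\leq Ce^{\eta t}$ for $t\leq T_0$.
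\item $\cL_n$ and $\ell_*-\ell_*(t^0)$ converge locally uniformly to the same continuous random function $\cL$.
\end{enumerate}
\end{prop}

The function $e^{\cL}$ is the likelihood of the scale when the whole path of $Y$ is observed modulo $\cP_q$. By (ii), it is integrable if and only if $a>0$.

\section{The conditional reference priors}\label{Sec:prior}

A \emph{line} is a line of $\R^r$ parallel to a coordinate axis. Write $A_i$ for the matrix in (\ref{Eq:der}) associated with $\partial_i=\partial/\partial u_i$. On a line in direction $i$, the reference prior and posterior of \citet[Section 4.1]{Mur18} have densities
\[
f_i(u)=\|A_i^\circ\|_2\qquad\text{and}\qquad\pi_i(u_i\mid u_{-i})\propto e^{\ell(u)}f_i(u).
\]
Neither changes if $S_u$ is multiplied by a scalar function of $u$.

The Poisson process is invariant under volume-preserving linear maps. For this reason a uniform design is asymptotically equally informative about all anisotropies, and the priors become flat.

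\begin{prop}\label{Prop:flat}
For fixed $M$, $f_i^2/n\to2J(1-1/r)$ and $\nabla\log f_i\to0$ uniformly on $\{\Psi\leq M\}$.
\end{prop}

Elsewhere, bounds up to powers of $n$ will suffice. With probability $1-O(1/n)$, any two sites differ by at least $n^{-3}$ in every coordinate, and we assume this from now on. Let $R(u)=\sum_{j\neq l}(\Sigma_u)_{jl}$, which decreases in each $u_i$.

\begin{prop}\label{Prop:lines}
\begin{enumerate}[(i)]
\item We have $f_i\leq n^C|\partial_iR|$ if $\mu_{\max}\geq1$, and $f_i\geq n^{-C}|\partial_iR|$ on $\cW$.
\item Every line in direction $i$ is the union of a part on which $\int f_i\,du_i\leq n^C$ and a part on which $\int e^\ell f_i\,du_i\leq e^{-cn^3}$.
\end{enumerate}
\end{prop}

\begin{cor}\label{Cor:high}
On a line where $\bar\ell:=\sup\ell\geq\ell_\circ+n$, we have $\pi_i\leq n^2$ and
\begin{equation}\label{Eq:drop}
\pi_i(\ell\leq\bar\ell-x)\leq n^Ce^{-x},\qquad0\leq x\leq n^2.
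\end{equation}
\end{cor}

\begin{proof}
With $\zeta=S_u^{-1/2}z$, we have $\partial_i\ell=\frac m2\zeta^\top A_i^\circ\zeta/|\zeta|^2$, so $|\partial_i\ell|\leq\frac m2f_i$. Every line leaves $\cG$. Therefore $\int e^\ell f_i\geq\frac2m(e^{\bar\ell}-e^{\ell_\circ})\geq e^{\bar\ell}/m$. Now use $f_i\leq C\sqrt n$ and Proposition \ref{Prop:lines}(ii).
\end{proof}

\section{The limit of the Gibbs reference posterior}\label{Sec:main}

\subsection{Statement}

Let $P$ be the Markov kernel on $\R^r$ that picks $i$ uniformly and redraws $u_i$ from $\pi_i(\cdot\mid u_{-i})$. The Gibbs reference posterior is its invariant probability distribution.

\begin{thm}\label{Thm:main}
With probability tending to one, $P$ has a unique invariant probability distribution $\Pi_n$. Let $\Pi_n^{\mathrm{sc}}$ be its marginal on the scale $t$. The following limits hold in probability.
\begin{enumerate}[(i)]
\item For every $q$,
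\[
\big\|\Pi_n-\Pi_n^{\mathrm{sc}}\otimes\cN\big(\hat v_n,(nJ)^{-1}I\big)\big\|_{TV}\to0 .
\]
\item If $q<\lfloor\nu\rfloor$, then
\[
\Big\|\Pi_n^{\mathrm{sc}}-\frac{e^{\cL(t)}\,dt}{\int e^{\cL}}\Big\|_{TV}\to0 .
\]
\item If $q\geq\lfloor\nu\rfloor$, then $\Pi_n(\min_i\theta_i\leq T)\to0$ for every fixed $T$.
\end{enumerate}
\end{thm}

\begin{rmq}
Lebesgue measure in $u$ is the prior $\prod_id\theta_i/\theta_i$. Its own posterior is improper for every $n$, because the likelihood does not vanish at white noise. Parts (i) and (ii) say that $\Pi_n$ merges with the portion of that posterior which lies near the ridge.
\end{rmq}

\begin{rmq}
Case (iii) includes Ordinary Kriging with $\nu=1/2$ and Affine Kriging with $\nu=3/2$. Equal-tailed credible intervals for $\theta_i$ then have limiting coverage zero. In this case the reference prior for $t$ with $v$ known is $O(e^{\eta t})$ as $t\to-\infty$, uniformly in $n$ (Lemma \ref{Lem:trace}). The sampler loses this decay because each $f_i$ is dominated by the information about $v$.
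\end{rmq}

\subsection{Comparison with the sampler for the flat prior}

Fix $M\geq1$ and define the \emph{core}
\[
\cC=\{u\in\cG:\ \ell-at_-\geq-Mn\}.
\]
By Proposition \ref{Prop:global}, it contains $\{\ell\geq-Mn\}$ and $\Psi$ is bounded on it. In particular, it meets each line in a set of bounded diameter. Fix $\epsilon$ small, depending on $M$, so that $\ell-at_-\geq-n/4$ on $\cT_\epsilon$ and on the ridge.

Equip $\cC$ with the measure $\gamma=n^{(r-1)/2}e^\ell\,du$. For functions on $\cC$, let $\|\cdot\|$ be the norm of $L^2(\gamma)$ and let $E_i$ be the $\gamma$-average along lines in direction $i$. The Dirichlet form of the ordinary Gibbs sampler for $\gamma$ is
\[
\cE(F)=\frac1r\sum_i\|F-E_iF\|^2.
\]
For fixed $B\geq1$, consider the tube $\cU_B=\{t\leq t_\epsilon,\ \sqrt n|v-\hat v(t)|\leq B\}$. Let $\bar F(t)$ be the Lebesgue average of $F$ over its section at $t$, and let $c_F=\int_0^1\bar F$.

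\begin{lem}\label{Lem:poincare}
Let $F\in L^2(\gamma)$.
\begin{enumerate}[(a)]
\item With constants independent of $B$,
\[
\int_{|\nabla\ell|\geq B\sqrt n}F^2d\gamma\leq C\cE(F)+Ce^{-cB}\|F\|^2 .
\]
For fixed $B$, the same bound holds for the integral over $\cC\setminus\cU_B$.
\item For fixed $B$ and $T$,
\[
\int_{\cU_B}|F-\bar F|^2d\gamma\leq C\cE(F),\qquad\int_{\cU_B\cap\{t\geq-T\}}|F-c_F|^2d\gamma\leq Cn\cE(F).
\]
\item If $a>0$ and $B$ is large, then $\|F-c_F\|^2\leq Cn\cE(F)$. For any $a$, if $F$ is supported in $\{\ell\leq-n/2\}$, then $\|F\|^2\leq Cn\cE(F)$.
\end{enumerate}
\end{lem}

\begin{proof}
If $u,u'\in\cC$ lie on a line in direction $i$, then
\begin{equation}\label{Eq:two}
|F(u)-F(u')|\leq|F-E_iF|(u)+|F-E_iF|(u').
\end{equation}

(a) We may assume that $B$ is large. By (\ref{Eq:der}), if $|\nabla\ell(u)|\geq B\sqrt n$, one of the $2r$ points $u'=u\pm e_i/\sqrt n$ has $\ell(u')\geq\ell(u)+cB$. This point lies in $\cC$. Integrate $F(u)^2\leq2|F(u)-F(u')|^2+2F(u')^2$ against $\gamma$ and use (\ref{Eq:two}). For the second claim, (\ref{Eq:steep}) and strong concavity in $v$ give $|\nabla\ell|\geq cB\sqrt n$ on $\cC\setminus\cU_B$.

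(b) Let $|\tau|\leq C/\sqrt n$. Join $u\in\cU_B$ to $u+\tau$ by changing one coordinate at a time, starting with those for which $\tau_i\partial_i\ell(u)\geq0$. The path stays in $\cC$, and by (\ref{Eq:der}) we have $\ell\geq\min\{\ell(u),\ell(u+\tau)\}-C$ along it. So (\ref{Eq:two}) gives
\[
n^{(r-1)/2}\int_{\cU_B}|F(u+\tau)-F(u)|^2\min\{e^{\ell(u)},e^{\ell(u+\tau)}\}\,du\leq C\cE(F).
\]
On $\cU_B$ we have $\ell=\ell_*(t)+O(1)$, and $\hat v$ is Lipschitz. Fix the $t$-component $b$ of $\tau$ and average over its $v$-component. With $b=0$ this proves the first inequality. With $|b|\leq n^{-1/2}$ it proves the next one without the factor $n$, and adding $\lceil\sqrt n\rceil$ increments gives
\[
\int|\bar F(t+b)-\bar F(t)|^2\min_{[t,t+b]}e^{\ell_*}\,dt\leq Cn\cE(F),\qquad|b|\leq1 .
\]
Here $t$ and $t+b$ range below $t_\epsilon$. Put $G=\bar F-c_F$. Since $\ell_*$ is bounded on any fixed interval, the integral of $G^2$ over that interval is at most $Cn\cE(F)$. In the norm $\|\cdot\|_*$ of $L^2(e^{\ell_*}dt)$, Proposition \ref{Prop:ridge}(ii) and the choice $b=-1$ give
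\[
\|G1_{t\geq T_0+1}\|_*\leq(Cn\cE(F))^{1/2}+e^{-1/2}\|G1_{t\geq T_0}\|_* .
\]
This bounds the right tail and proves (b).

(c) If $a>0$, then $\gamma$ is finite and $\ell_*'\geq a/2$ far to the left. The left tail is then bounded in the same way, so (b) holds with $T=\infty$. Add (a) applied to $F-c_F$, with $Ce^{-cB}\leq1/2$. If $F$ is supported in $\{\ell\leq-n/2\}$, then $c_F=0$, which gives the last claim for $a>0$. For $a=0$, such an $F$ vanishes on $\cU_B$ and (a) suffices.
\end{proof}

Call \emph{restricted chain} the sampler whose conditionals are the $\pi_i$ conditioned on $\cC$. It acts on densities with respect to $\gamma$ by
\[
P^*h=\frac1r\sum_i\tilde f_i\,E_ih,\qquad\tilde f_i=f_i/E_if_i .
\]
This operator dominates the action of $P$ killed on leaving any subset of $\cC$. Put $H(h)=\int h\log h\,d\gamma$.

\begin{lem}\label{Lem:perturb}
There is a sequence $\delta_n\to0$ such that
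\begin{equation}\label{Eq:L2}
\|P^*h\|^2\leq(1+\delta_n/n)\|h\|^2-\tfrac12\cE(h),
\end{equation}
and, if $h$ is a probability density,
\begin{equation}\label{Eq:ent}
H(P^*h)\leq H(h)+\delta_n/n-\tfrac12\cE(\sqrt h).
\end{equation}
In particular, if $h$ is supported in $\{\ell\leq-n/2\}$,
\begin{equation}\label{Eq:contract}
\|P^*h\|\leq(1-c/n)\|h\| .
\end{equation}
\end{lem}

\begin{proof}
Let $\chi_i^2=E_i\tilde f_i^2-1$. By Proposition \ref{Prop:flat}, $\chi_i^2$ is at most $o(1)$ times the variance of $u_i$ on the line, uniformly over lines.

Suppose that the line meets $\cT_\epsilon$. Then $\lambda^{2s}\leq C\epsilon n$ on the segment spanned by its intersection with $\cC$. If $\epsilon$ is small, Proposition \ref{Prop:center}(i) gives $-Cn\leq\partial_i^2\ell\leq-cn$ on this segment, and a fixed neighborhood of the maximizer lies in $\cC$. The variance is thus at most $C/n$. On any other line the variance is bounded, and $|\nabla\ell|\geq cn$ by (\ref{Eq:steep}). Lemma \ref{Lem:poincare}(a) with $B=c\sqrt n$ now gives
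\begin{equation}\label{Eq:chi}
\int\chi_i^2F^2d\gamma\leq\delta_n\big(\|F\|^2/n+\cE(F)\big).
\end{equation}
Next,
\[
\|\tilde f_iE_ih\|^2=\|E_ih\|^2+\int\chi_i^2(E_ih)^2d\gamma\leq\|h\|^2-\|h-E_ih\|^2+\int\chi_i^2h^2d\gamma .
\]
On each line, the entropy of $h$ dominates the variance of $\sqrt h$, and $E_i(\tilde f_i\log\tilde f_i)\leq\chi_i^2$. Hence
\[
H(\tilde f_iE_ih)\leq H(h)-\|\sqrt h-E_i\sqrt h\|^2+\int\chi_i^2h\,d\gamma .
\]
Average over $i$, use convexity, and apply (\ref{Eq:chi}) with $F=h$ or $F=\sqrt h$. Finally, (\ref{Eq:contract}) follows from (\ref{Eq:L2}) and Lemma \ref{Lem:poincare}(c).
\end{proof}

\subsection{The mass outside the core}

We show that the chain returns from remote regions at a cost $e^{-Cn}$, where $C$ does not depend on $M$, and that leaving the core costs much more when $M$ is large.

We first record how a point mass is smoothed. Suppose that the chain has stayed in $\{\ell\geq\ell_\circ+n\}$ and that every coordinate has been updated. Condition on the sequence of chosen directions and apply Corollary \ref{Cor:high} to the last update of each coordinate. This shows that, on this event, the current state has Lebesgue density at most $n^{2r}$. Combining with (\ref{Eq:drop}), we obtain:
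\begin{itemize}
\item[(S)] If $\ell(u)\geq\ell_\circ+2n$, the law of the chain $\lceil\log n\rceil$ steps after $u$ dominates a measure of mass $1-o(1)$, with Lebesgue density at most $n^{2r}$, carried by $\{\ell\geq\ell(u)-2\log^3n\}$.
\end{itemize}

\begin{lem}\label{Lem:return}
Let $V=\sum_i\mu_i$. The kernel $P$ has a unique invariant probability $\Pi_n$, and $\Pi_n(V>e^n)\to0$. From every point with $V\leq e^n$, the chain reaches $\{\ell\geq-n\}$ within $n^3$ steps with probability at least $e^{-Cn}$.
\end{lem}

\begin{proof}
On a line in direction $i$, write $R(x)$ and $\Delta(x)$ for the values at $\mu_i=x$. By the distance of two sites we mean $|\mu(x_j-x_l)|$. We use $\sup\ell\leq Cn$ and the fact that $-\kappa'/\kappa\to1$ at infinity. \smallskip

\emph{Step 1: drift.} The half-line $\{\mu_i\geq n^4\}$ lies in $\cW$. For $x\geq n^4$, Propositions \ref{Prop:global} and \ref{Prop:lines}(i) give $\pi_i(\mu_i\geq x)\leq e^{Cn\log n}R(x)/R(n^4)$. If $x\geq\max(e^{n/2},V/4r)$, raising $\mu_i$ from $n^4$ to $x$ lengthens every distance by at least $cxn^{-6}$. This probability is then at most $e^{-\sqrt x}$. Therefore
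\[
PV\leq(1-\tfrac1{2r})V+2e^{n/2}.
\]
The normalizing constants of the $\pi_i$ are bounded above, by Proposition \ref{Prop:lines}(ii). So, uniformly over starting points in $\{V\leq e^n\}$, the law after $r$ steps has a density bounded below on $\{\mu\in[n^4,2n^4]^r\}$. These drift and minorization conditions give existence, uniqueness and $\int Vd\Pi_n\leq Ce^{n/2}$ \citep[Chapters 14 and 15]{MT09}. \smallskip

\emph{Step 2: leaving the plateau.} Call a line favorable if it meets $\{\ell\geq\ell_\circ+3n\}$. By (\ref{Eq:drop}), an update along such a line reaches $\{\ell\geq\ell_\circ+2n\}$ with probability $1-o(1)$. On any other line, Proposition \ref{Prop:lines} bounds the normalizing constant by $e^{\ell_\circ+Cn}R(0)$. Indeed, either some other $\mu_j$ is at least $1$, or $R(0)\geq c$.

On such a line, suppose $V\leq2e^n$ and let $\tau\in\{n^{1/4},n^{1/2}\}$. Let $x$ be the least number $\geq1$ with $\Delta(x)\geq\tau$. Then $x\leq n^4$ and $\Delta(x)\leq\Delta(0)+n$. Doubling $x$ lengthens every distance by at least $e^{-2n}$, so
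\[
R(x)-R(2x)\geq e^{-Cn}\kappa(\Delta(x))\geq e^{-Cn}R(0).
\]
The segment $[x,2x]$ lies in $\cW$. Hence the update lands in it with probability at least $e^{-Cn}$.

A round consists of this move in direction $1$ with $\tau=n^{1/2}$, followed by this move in directions $2,\dots,r$ with $\tau=n^{1/4}$. We stop as soon as the next line is favorable. If $x=1$ in all of the last $r-1$ moves, the next line meets $\{\mu\in[1,2]^r\}$ and is favorable. Otherwise one of these moves leaves $\Delta\leq2n^{1/4}$. From the second round on, each of them at most doubles $\Delta$, so the round ends with $\Delta\leq2^rn^{1/4}$. The next round then multiplies $\mu_1$ by at least $2^{-r}n^{1/4}$. Since $1\leq\mu_1\leq2n^4$, the number of rounds is bounded. \smallskip

\emph{Step 3: climbing the funnel.} Use the core with $M=1$. Let $u\in\cG$. Lowering the largest $u_i$ by $\Psi/(4\nu)$ multiplies $\Psi$ by at most $1-1/(2r)$. By Proposition \ref{Prop:global}, this raises $\ell$ by at least $n$ when $\Psi$ exceeds some constant. For smaller $\Psi$, use (\ref{Eq:steep}) and (\ref{Eq:der}). We conclude that there is $c_1\in(0,1/4)$ such that, from every point of $\cG\setminus\cT_\epsilon$, $\ell$ can be raised by $4c_1n$ along some line.

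Start at a level $\ell_1\in[\ell_\circ+2n,-n]$. Let $\mathcal A$ be the union of the lines that meet $\{\ell\geq\ell_1+2c_1n\}$, and let $\mathcal B=\{\ell\geq\ell_1-2c_1n\}\setminus\mathcal A$. Then $\mathcal B\subset\cT_\epsilon\cap\{\ell\leq-n/2\}$. This set is empty if $a=0$, and $\mathcal B$ has volume at most $n^C$ if $a>0$.

Apply (S) and kill the chain outside $\mathcal B$. By (\ref{Eq:contract}), its densities satisfy $\|h_k\|\leq(1-c/n)^ke^{-\ell_1/2+o(n)}$. By the Cauchy--Schwarz inequality, it survives $Cn^2$ steps with probability $o(1)$. For the same reason, it visits $\mathcal B\cap\{\ell\leq\ell_1-c_1n\}$ in that time with probability $o(1)$. By (\ref{Eq:drop}), no step lowers $\ell$ by $c_1n$, except with probability $o(1)$.

So the chain reaches $\mathcal A$ with probability $1-o(1)$. One more step takes it above $\ell_1+c_1n$ with probability at least $1/r-o(1)$. We need $O(\log n)$ such stages, and they all succeed with probability at least $n^{-C}$.
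\end{proof}

\begin{lem}\label{Lem:mass}
There is a constant $M_0$ such that $\Pi_n(\ell\geq-M_0n)\to1$.
\end{lem}

\begin{proof}
Run the stationary chain for $N=\lceil e^{C_0n}\rceil$ steps, divided into blocks of length $n^3$. By Markov's inequality, with probability $1-o(1)$ at least half of the blocks start in $\{V\leq e^n\}$. If $C_0$ exceeds the constant in Lemma \ref{Lem:return}, the chain therefore hits $\{\ell\geq-n\}$ with probability $1-o(1)$.

From the hitting point, apply (S), and kill the chain outside $\{\ell\geq-Mn\}$. Let $h_k$ be its densities with respect to $\gamma$. Then $\|h_0\|\leq e^n$. The bound $n^{2r}$ on the Lebesgue density gives $\|h_k1_{\ell>-n/2}\|^2\leq n^Ce^{n/2}$. By (\ref{Eq:L2}) and (\ref{Eq:contract}),
\[
\|h_{k+1}\|\leq(1-c/n)\|h_k\|+e^{n/2},
\]
so $\|h_k\|\leq e^n$ for all $k$.

Steps in the core have bounded length, so the points reachable in $N$ steps fill a volume at most $CN$. The probability that the killed chain visits $\{\ell\leq-Mn/2\}$ is thus at most
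\begin{equation}\label{Eq:exit}
n^CN^{3/2}e^{-Mn/4}\max_{k\leq N}\|h_k\| .
\end{equation}
By (\ref{Eq:drop}), it is killed without such a visit with probability at most $n^CNe^{-Mn/2}$. Both bounds tend to zero for $M=M_0:=6C_0+5$. The state of the stationary chain at time $N$ has law $\Pi_n$, and the result follows.
\end{proof}

\subsection{Identification of the limit}

\begin{proof}[Proof of Theorem \ref{Thm:main}]
We bound the Dirichlet form of a time average by the entropy produced, in the manner of \citet{GPV88}. Use the core with $M=4M_0+8$. We may assume $\delta_n\geq1/n$. Put $N=\lceil n^2/\sqrt{\delta_n}\rceil$.

Start from any point with $\ell\geq-M_0n$. Normalize the measure given by (S), and let $h_0\leq e^{(M_0+1)n}$ be its density with respect to $\gamma$. Put $h_{k+1}=P^*h_k$. By (\ref{Eq:L2}), $\|h_k\|^2\leq e^{(M_0+2)n}$ for $k\leq N$. By (\ref{Eq:exit}) and (\ref{Eq:drop}), the original and restricted chains can be coupled for $N$ steps with probability $1-o(1)$.

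We have $H(h_0)\leq Cn$. Also $H(h_N)\geq-Cn$ by Jensen's inequality, since the support of $h_N$ has $\gamma$-measure at most $e^{Cn}$. Summing (\ref{Eq:ent}) gives
\[
\frac1N\sum_{k<N}\cE(\sqrt{h_k})\leq\frac{Cn}N+\frac{2\delta_n}n=o(1/n),
\]
uniformly in the starting point. Now average over that point under $\Pi_n$. The map $h\mapsto\cE(\sqrt h)$ is convex. So invariance and Lemma \ref{Lem:mass} produce $F\geq0$ with
\begin{equation}\label{Eq:key}
\|F\|=1,\qquad\cE(F)=o(1/n),\qquad\|\Pi_n-F^2\gamma\|_{TV}\to0 .
\end{equation}

By Lemma \ref{Lem:poincare}(a), $\Pi_n$ gives mass at most $Ce^{-cB}+o(1)$ to the complement of $\cU_B$. By Lemma \ref{Lem:poincare}(b), it is within $o(1)$ of $\bar F(t)^2\gamma$ on $\cU_B$, and within $o(1)$ of $c_F^2\gamma$ on $\cU_B\cap\{t\geq-T\}$.

The $t$-marginal of $\gamma$ on $\cU_B$ has a density comparable to $e^{\ell_*}$, with constants independent of $B\geq1$. Hence $c_F\leq C$. By Proposition \ref{Prop:ridge}(ii), $\Pi_n(t\geq T)\leq Ce^{-T}+o(1)$ for large fixed $T$. On $\cU_B\cap\{t\leq T\}$, Propositions \ref{Prop:center}(i) and \ref{Prop:ridge}(i) give
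\[
\ell(t,v)=\ell_*(t)-\tfrac12nJ|v-\hat v_n|^2+o(1)
\]
uniformly. Letting $B$ and $T$ grow proves (i).

If $a>0$, Lemma \ref{Lem:poincare}(c) shows that $\Pi_n$ is within $o(1)$ of $c_F^2\gamma$ on the whole core. Both tails of $e^{\ell_*}$ decay exponentially, uniformly in $n$. So (ii) follows from Proposition \ref{Prop:ridge}(iii).

If $a=0$, then $\ell_*$ is bounded on $(-\infty,T_0]$. The set $\cU_B\cap\{-T'\leq t\leq0\}$ thus has $\gamma$-measure at least $cT'$, and $c_F^2\leq C/T'+o(1)$ for every fixed $T'$. Hence $c_F\to0$, and $\Pi_n(t\geq-T)\to0$ for every $T$. Together with (i), this proves (iii).
\end{proof}

\section{Predictive performance}\label{Sec:pred}

Take $x_{n+1}$ as the test point. Let $\xi_u$ minimize $\cV_u$ among the contrasts on $x_1,\dots,x_{n+1}$ with last coefficient $1$, and put $\tau_u^2=\cV_u(\xi_u)$. The Kriging predictor is $\hat Y_u=Y(x_{n+1})-\xi_u(Y)$. Given $u$, the predictive law is Student with $m$ degrees of freedom, location $\hat Y_u$ and squared scale $\tau_u^2Q_u/m$ \citep[Section 2.2]{Mur18}. The full-Bayesian predictive law is the mixture of these laws under $\Pi_n$.

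\begin{thm}\label{Thm:pred}
For every $q$, the total variation distance between the full-Bayesian predictive law and $\cN(\hat Y_{u^0},\tau_{u^0}^2)$ tends to zero in probability. Consequently, the coverage of an equal-tailed prediction interval, averaged over the process, the design and the test point, tends to its nominal level. The ratio of its length to that of the interval computed with the true covariance tends to one in probability.
\end{thm}

\begin{proof}
For fixed $t$ we follow the argument for prediction under equivalent measures \citep[Chapter 4]{Ste99}. Condition on the sites, and complete the union of the contrast spaces under $\cV_{u^0}$. The Frobenius bounds of Lemma \ref{Lem:trace} are uniform in $n$. So $\cV_{t,v^0}$ is an equivalent form that differs from $\cV_{u^0}$ by a compact operator.

The vectors $\xi_{u^0}/\tau_{u^0}$ form an orthonormal sequence as $n$ varies, so this operator sends them to zero in norm. They are therefore asymptotically of unit length and orthogonal to the earlier contrasts under $\cV_{t,v^0}$ as well. This gives $\tau_{t,v^0}/\tau_{u^0}\to1$ and $\cV_{u^0}(\xi_{t,v^0}-\xi_{u^0})=o(\tau_{u^0}^2)$. Thus
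\begin{equation}\label{Eq:pred}
|\tau_u/\tau_{u^0}-1|+|\hat Y_u-\hat Y_{u^0}|/\tau_{u^0}\to0
\end{equation}
at $u=(t,v^0)$.

By (\ref{Eq:der}), all derivatives of $u\mapsto\xi_u/\tau_{u^0}$ have bounded $\cV_{u^0}$-norm on compact sets. By Sobolev's inequality, the left side of (\ref{Eq:pred}) has a Lipschitz constant that is bounded in probability there. So (\ref{Eq:pred}) is uniform on $\{|t|\leq T,\ |v-v^0|\leq n^{-1/4}\}$. If $a=0$, Lemma \ref{Lem:trace} gives an extra factor $e^{\eta t}$ for derivatives that involve $t$, and uniformity extends to $t\leq T$.

In both cases the set in question has $\Pi_n$-mass close to one for large $T$, by Theorem \ref{Thm:main}. Moreover $Q_u/m\to1$ uniformly on it, by (\ref{Eq:Qlim}) below. This proves the convergence. The consequences follow because $\xi_{u^0}(Y)/\tau_{u^0}$ is standard Normal.
\end{proof}

Theorems \ref{Thm:main} and \ref{Thm:pred} apply to the three well-specified models simulated in \citet[Section 5.1]{Mur18}, where $r=3$, $\nu=5/2$ and $q\leq1$. All three fall under case (ii), and the asymptotic variance of each log-ratio of lengths is $3/(4n)$.

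\section{Conclusion}

In large samples, the compromise between the reference conditionals is a Bayesian posterior. It is calibrated for the ratios of the correlation lengths and for prediction. For the scale, however, it uses a flat prior on the logarithm, and so it lacks the decay by which the reference prior guards against perfect correlation.

The likelihood vanishes at perfect correlation exactly when $q<\lfloor\nu\rfloor$, by (\ref{Eq:vanish}) and Proposition \ref{Prop:ridge}(ii). This is Assumption 2 of \citet{Mur18}. For large random designs it turns out to be unnecessary for existence, but necessary and sufficient for a nondegenerate limit. A user who wants to interpret the correlation lengths should keep the degree of the trend below $\lfloor\nu\rfloor$.

Our results do not cover tensorized kernels, integer smoothness, or $r\geq4$, where the information about the scale is unbounded. They are first-order results and do not quantify the advantage over plug-in intervals seen in small samples. Finally, Proposition \ref{Prop:flat} relies on the randomness of the design, and on a lattice the effective prior may be different.

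\begin{appendices}

\section{Matérn kernels and design sets}\label{App:kernels}

\subsection{Local inequalities}

Since $\nu$ is not an integer, there are everywhere convergent series such that
\begin{equation}\label{Eq:series}
\kappa(\rho)=\sum_{j\geq0}\alpha_j\rho^{2j}+\rho^{2\nu}\sum_{j\geq0}\alpha_j'\rho^{2j}.
\end{equation}
Also, $\kappa$ decreases and $-\kappa'/\kappa\to1$ at infinity \citep[Sections 9.6 and 9.7]{AS64}.

Let $\|g\|_u^2=(2\pi)^{-2r}\int|\hat g|^2/\varphi_u$, where $\hat g(\omega)=\int g(x)e^{i\omega\cdot x}dx$. Then $|\xi(g)|^2\leq\cV_u(\xi)\|g\|_u^2$. By duality, $Q_u$ is the least value of $\|g\|_u^2$ among the functions that agree with $Y$ on the design up to an element of $\cP_q$. Since $\partial_t(1/\varphi_u)\geq2s\lambda^{2s}$, the minimizer $g$ satisfies
\begin{equation}\label{Eq:mono}
\partial_tQ_u\geq c\lambda^{2s}\|g\|_{L^2}^2 .
\end{equation}
This quantifies the monotonicity noted by \citet{KS13} and \citet{Li22}.

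Let $N_u(\omega)$ be the same minimum with $e^{i\omega\cdot x}$ in place of $Y$, and let $S[\psi]$ be the matrix of the form $\int|\hat\xi|^2\psi$ on contrasts. Then
\begin{equation}\label{Eq:N}
\Tr(S_u^{-1}S[\psi])=\int\psi N_u,\qquad N_u(\omega)\leq C\big(\lambda+e^{-v_{\min}}(1+|\omega|)\big)^{2s}.
\end{equation}
The inequality is obtained by multiplying $e^{i\omega\cdot x}$ by a fixed smooth cutoff of the cube.

The \emph{stretched} coordinates $e^vx$ preserve volume. In them, $\|g\|_u^2\asymp\lambda^{2s}\|g\|_{L^2}^2+|g|_{H^s}^2$. Let $d_j$ be the stretched distance from $x_j$ to the nearest other site.

\begin{lem}\label{Lem:local}
Let $0<b_j\leq\min(d_j,1/\lambda)$. For every design and every $u$:
\begin{enumerate}[(a)]
\item Any values $c_j$ are interpolated by some $g$ with $\|g\|_u^2\leq C\sum|c_j|^2b_j^{-2\nu}$. Hence $\cV_u(\xi)\geq c\sum b_j^{2\nu}\xi_j^2$ for all $\xi\in\R^n$.
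\item $\sum b_j^rg(x_j)^2\leq C\|g\|_{L^2}^2+C(\max_jb_j)^{2s}\|g\|_u^2$.
\item For stretched cubes of side $\rho$ with bounded overlap and an integer $q'\geq s$,
\[
\sum_{\text{cubes}}\ \inf_{g'\in\cP_{q'}}\ \sup_{\text{cube}}|g-g'|^2\leq C\rho^{2\nu}\|g\|_u^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
For (a), add smooth bumps of height $c_j$ and radius $b_j/2$. Their supports are disjoint, so the bound $C\sum|c_j|^2b_j^{r-2s}$ holds when $s$ is replaced by any nonnegative integer. It extends to $s$ by interpolation between weighted $L^2$ spaces. Then take $c_j=b_j^{2\nu}\xi_j$.

On a unit ball or cube, $\sup|g|\leq C(\|g\|_{L^2}+|g|_{H^s})$ because $s>r/2$, and $\inf_{g'}\|g-g'\|_{H^s}\leq C|g|_{H^s}$ \citep{DS80}. Rescaling and summing gives (b) and (c).
\end{proof}

\subsection{Random designs}

Define $\rho=\rho(v)$ and the side lengths $\delta_i$ by
\[
\delta_i=\min(1,\rho e^{-v_i}),\qquad\textstyle\prod_i\delta_i=1/n .
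\]
Thus $\rho$ is the typical stretched distance between neighbors. We have $\rho\geq\rho_0:=n^{-1/r}$, with equality if $e^{-v_{\min}}\leq n^{1/r}$. Otherwise some $\delta_i$ equals $1$. Put $\bar\rho=\min(\rho,1/\lambda)$, which equals $\rho_0$ on $\cG$. Unless stated otherwise, $b_j=\min(d_j,\bar\rho)$.

\begin{lem}\label{Lem:design}
Simultaneously for all $u$,
\[
\sum_j(\rho/d_j)^{1/4}\leq Cn,\qquad\inf_{g\in\cP_q}\sum_jb_j^r(Y-g)(x_j)^2\geq cn\bar\rho^r .
\]
\end{lem}

\begin{proof}
Let $\delta_{i_0}$ be the smallest side. For $w\in\R^r$ let $\phi(w)=(\delta_{i_0}/|w_{i_0}|)^{1/4}\prod_i1_{|w_i|\leq\delta_i}$. Then $(\rho/d_j)^{1/4}\leq1+\sum_{l\neq j}\phi(x_j-x_l)$. Since $\int(\phi+\phi^2)\leq C/n$, the sum over all pairs has mean and variance $O(n)$. Round the $\delta_i$ up to powers of $2$, and apply Chebyshev's inequality to the $O(\log^rn)$ resulting shapes.

Almost surely there are $p+1$ small balls such that, for every $g\in\cP_q$, $|Y-g|\geq c$ throughout one of them. To see this, center them at $p$ unisolvent points and at one further point where $Y$ differs from its polynomial interpolant. Each ball contains a fixed proportion of the sites. By the first bound, all but an arbitrarily small proportion of the sites have $b_j\geq c'\bar\rho$.
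\end{proof}

\subsection{Dependence on the scale}

A superscript $\sharp$ means that $q$ is replaced by $\max(q,d)$. For $q<|\beta|\leq d$, fix a contrast $\xi_\beta$ on the first $\dim\cP_d$ sites with $\xi_\beta(x^{\beta'})=1_{\beta=\beta'}$ for $|\beta'|\leq d$. As in the analysis of flat limits \citep{BU21}, we rescale these contrasts.

Let $\tilde S_u$ be the matrix of $\cV_u$ in the basis made of the $e^{(\nu-|\beta|)t_-}\xi_\beta$ and an orthonormal basis of the $\sharp$-contrasts. Define $\tilde A_\alpha$ from $\tilde S_u$ as in (\ref{Eq:der}). We have
\begin{equation}\label{Eq:det}
\log\det S_u=\log\det\tilde S_u-2at_-+\mathrm{const}.
\end{equation}
Also $Q_u=\zeta^\top\Gamma_u\zeta$, where $\Gamma_u=S_{u^0}^{1/2}S_u^{-1}S_{u^0}^{1/2}$ and $\zeta$ is now a standard Normal vector. Put $\Lambda=n^{1-2/r}\log n$.

\begin{lem}\label{Lem:trace}
Fix $M$, let $|v|\leq M$, and let $\partial^\alpha$ be a derivative in $(t,v)$ that involves $t$. For $1\leq\lambda\leq n^{1/r}$,
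\[
\|A_\alpha\|_1\leq C\Lambda\lambda^2,\qquad\|A_\alpha\|_2\leq C\lambda^{r/2},\qquad\|\partial^\alpha\Gamma_u\|_1\leq C(\Lambda\lambda^2+\lambda^{2s}).
\]
For $t\leq M$, the matrix $\tilde S_u$ is comparable to $\mathrm{diag}(I,S_{u^0}^\sharp)$, and
\[
\|\tilde A_\alpha\|_1+\|\partial^\alpha\Gamma_u\|_1\leq C\Lambda\lambda^\eta,\qquad\|\tilde A_\alpha\|_2+\|\partial^\alpha\Gamma_u\|_2\leq C\lambda^\eta .
\]
\end{lem}

\begin{proof}
We have $|\partial^\alpha\varphi_u|\leq C\psi$, where $\psi=\lambda^2(\lambda^2+|\omega|^2)^{-1}\varphi_u$. So it suffices to bound the norms of $G=S_u^{-1/2}S[\psi]S_u^{-1/2}$.

First let $\lambda$ be bounded below. Split $G=\sum_{j\geq0}G_j$ according to $|\omega|\leq\lambda$ and $2^{j-1}\lambda<|\omega|\leq2^j\lambda$. Then $\|G_j\|\leq C4^{-j}$, and by (\ref{Eq:N}),
\[
\Tr G_j\leq C4^{-j}\min\{n,(2^j\lambda)^r\}.
\]
Summing gives the trace bound. Since $r<4$, $\|G\|_2^2\leq2\sum_{j\leq l}\|G_l\|\Tr G_j\leq C\lambda^r$. Splitting $\varphi_{u^0}$ at $|\omega|=\lambda$ also gives
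\begin{equation}\label{Eq:low}
S_u^{-1/2}S_{u^0}S_u^{-1/2}\preceq CI+G',\qquad G'\succeq0,\quad\Tr G'\leq C\lambda^{2s}.
\end{equation}
The matrix $S_u^{1/2}(\partial^\alpha S_u^{-1})S_u^{1/2}$ is a sum of products of matrices $A_{\alpha'}$, and each product has a factor that involves $t$. With (\ref{Eq:low}), this gives the bounds on $\Gamma_u$ in this range.

Now let $t\leq-1$, and consider the three blocks of $\tilde S_u$. For $\sharp$-contrasts we may subtract from $e^{i\omega\cdot x}$ its Taylor polynomial of degree $d$. Hence $N_u^\sharp(\omega)\leq C|\omega|^{2d+2}$ for $|\omega|\leq1$. These frequencies contribute $O(\lambda^{2(d+1-\nu)})$ to $\Tr G^\sharp$. The shells $|\omega|\asymp2^j$ are treated as above, with an extra factor $\lambda^2$. This proves the bounds for the block $S_u^\sharp$. Integrating them in $t$ shows that $S_u^\sharp$ is comparable to $S^\sharp_{u^0}$.

For the off-diagonal block, take a $\sharp$-contrast $\xi$ with $\cV_u(\xi)=1$, and use $|\hat\xi_\beta|\leq C\min(1,|\omega|^{|\beta|})$. The entry and its derivatives are at most
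\[
C\lambda^{\nu-|\beta|}\int|\hat\xi||\hat\xi_\beta|\varphi_u\leq C\lambda^{\nu-|\beta|}\Big(1+\int_{|\omega|\leq1}|\omega|^{|\beta|+d+1}\varphi_u\Big)\leq C\lambda^\eta
\]
for any $\eta<\min(\nu-d,d+1-\nu)$. This block has bounded rank.

In the remaining block, $\xi_\beta\otimes\xi_{\beta'}$ annihilates the polynomial terms of (\ref{Eq:series}) with $2j<|\beta|+|\beta'|$. So each entry is a term independent of $\lambda$ plus a series in positive powers of $\lambda$. By Fatou's lemma, the limit dominates the Gram matrix of the monomials $(i\omega)^\beta/\beta!$ in $L^2(\varphi_{0,v})$, and is thus positive definite.

This proves comparability for very negative $t$, hence for $t\leq M$ by (\ref{Eq:der}). The bounds on $\tilde A_\alpha$ follow. Finally, $S_u^{-1}$ is obtained from $\tilde S_u^{-1}$ by the rescaling matrices. Their derivatives have bounded rank and norm $O(\lambda^{\nu-d})$, which gives the bounds on $\Gamma_u$.
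\end{proof}

Put $D(t)=\Lambda\lambda^\eta$ for $t<0$ and $D(t)=\Lambda\lambda^2+\lambda^{2s}$ for $t\geq0$. The supremum of a function on a unit cube is controlled by the $L^1$ norms of the function and of its derivatives of order at most $r$. Hence, conditionally on the sites, for $\lambda^{2s}\leq Cn$ and $\alpha$ involving $t$,
\begin{equation}\label{Eq:sup}
\E\sup_{|v|\leq M,\ |t'-t|\leq1}|\partial^\alpha Q_{t',v}|\leq CD(t).
\end{equation}
Note also that $\Lambda\lambda^2=o(n)$ in this range, because $2s>r$.

\section{Proofs of Section \ref{Sec:lik}}\label{App:lik}

\subsection{The plateau and the funnel}

\begin{proof}[Proof of Proposition \ref{Prop:global}]
\emph{Step 1: determinants.} Lemmas \ref{Lem:local}(a) and \ref{Lem:design}, with eigenvalue interlacing, give
\begin{equation}\label{Eq:detlow}
\log\det S_u\geq2\nu m\log\bar\rho-Cn\qquad\text{for all }u,
\end{equation}
and similarly for $S_u^\sharp$.

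For an upper bound, let $u\in\cG$ and $1\leq j\leq n$. The domain is covered by $O(j)$ disjoint stretched cubes of side $b=\rho_0n/j$. The vectors that annihilate $\cP_d$ on each cube separately form a subspace of codimension $O(j)$. By Taylor's formula and Bessel's inequality, the sum of $|\hat\xi(\omega)|^2$ over an orthonormal basis of this subspace is at most $Cn\min(1,b|e^{-v}\omega|)^{2d+2}$. So $\cV_u$ has trace at most $Cnb^{2\nu}$ on it.

By interlacing, the $j$-th largest eigenvalue of $S_u^\sharp$ is at most $C\rho_0^{2\nu}(n/j)^{2\nu+1}$ for $j\geq C$. Using a single cube bounds the remaining eigenvalues by $n^C$. Therefore
\[
\log\det S_u^\sharp=2\nu n\log\rho_0+O(n)\quad\text{on }\cG,
\]
and the same holds for $\log\det S_{u^0}$.

The Schur complement of $S_u^\sharp$ in $\tilde S_u$ has bounded size. Its log-determinant is Lipschitz by (\ref{Eq:der}), and is bounded on $\{t\leq0,v=0\}$ by Lemma \ref{Lem:trace}. So it is $O(\log n)$ on $\cG$. Since $Q_{u^0}\asymp n$, (\ref{Eq:det}) yields
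\begin{equation}\label{Eq:reduce}
\ell=at_--\tfrac m2\log(Q_u/n)+O(n)\quad\text{on }\cG .
\end{equation}

\emph{Step 2: upper bound on $Q_u$.} Let $u\in\cG$ and $\delta=\rho_0e^{-v_{\min}}\leq1$. Given the sites, $\E Q_u=\int\varphi_{u^0}N_u$. By (\ref{Eq:N}), the frequencies $|\omega|\leq1/\delta$ contribute at most $C(\lambda^{2s}+ne^{-2\nu v_{\min}})$.

Let $|\omega|=w/\delta$ with $w\geq1$. At the sites with $d_j\geq\rho_0w^{-1/2}$, interpolate $e^{i\omega\cdot x}$ by bumps of that width. By Lemma \ref{Lem:local}(a), their sum has squared norm at most $Cn\rho_0^{-2\nu}w^\nu$. By Lemma \ref{Lem:design}, at most $Cnw^{-1/8}$ sites remain. For these, multiply $e^{i\omega\cdot x}$ by a smooth cutoff that equals $1$ on them and is supported within stretched distance $\rho_0/(2w)$. Derivatives of order $k$ are $O((w/\rho_0)^k)$, so the squared norm is at most $Cnw^{-1/8}(w/\rho_0)^{2\nu}$.

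Thus $N_u(\omega)\leq Cn\rho_0^{-2\nu}w^{2\nu-\eta}$. Integrating gives $\E Q_u\leq Cne^\Psi$. Now $Q_u$ increases with $t$ and $\log Q_u$ is Lipschitz. So it suffices to consider a unit net of $\cG\cap\{\lambda^{2s}\geq n\}$, which has $O(k^r)$ points with $\Psi\leq k$. Markov's inequality gives, simultaneously on $\cG$,
\begin{equation}\label{Eq:Qup}
Q_u\leq Cne^\Psi(2+\Psi)^{r+1}.
\end{equation}

\emph{Step 3: lower bounds on $Q_u$.} Lemmas \ref{Lem:local}(b) and \ref{Lem:design} give
\begin{equation}\label{Eq:Qlow}
Q_u\geq cn\bar\rho^r\lambda^{2s}\qquad\text{for all }u.
\end{equation}

For a second bound, fix an integer $q'\geq\max(q,s)$. Take of order $n$ cells of a grid with sides comparable to the $\delta_i$. Fix a finite pattern in the open unit cube. Call a cell good if, after rescaling it to the unit cube, it contains a site very close to each point of the pattern.

Each cell is good with probability at least $c$. By the bounded differences inequality, at least $cn$ cells are good, simultaneously for the $O(\log^rn)$ dyadic shapes. In each good cell, let $\xi$ be a bounded vector on the selected sites that annihilates $\cP_{q'}$. By Lemma \ref{Lem:local}(c),
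\begin{equation}\label{Eq:cells}
\sum_{\text{good cells}}\xi(Y)^2\leq C\rho^{2\nu}Q_u .
\end{equation}

Suppose $u\in\cG$. Use a pattern of $\dim\cP_{q'}+1$ points with distinct coordinates, and unit vectors $\xi$. The selected sites of a cell are $c\delta$ apart. By Lemma \ref{Lem:local}(a) at $u^0$, the left side of (\ref{Eq:cells}) has mean at least $cn\delta^{2\nu}$. A nonnegative Gaussian quadratic form falls below $x$ times its mean with probability at most $C\sqrt x$. A union bound over a unit net in $v$ gives
\[
Q_u\geq cne^{-2\nu v_{\min}}(1+|v|)^{-2r}.
\]
With (\ref{Eq:reduce}), (\ref{Eq:Qup}) and (\ref{Eq:Qlow}), this proves the claim on $\cG$.

Suppose instead that $\delta_i=1$ for some $i$. Fix $q'+2$ points on a segment in direction $i$. Almost surely, the divided difference of $Y$ at these points is nonzero. Use cells of length $1$ in direction $i$, whose other sides are a small constant times the $\delta_j$, and which lie in a thin neighborhood of the segment.

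Take as pattern the product of these $q'+2$ abscissae with a set unisolvent for degree $q'$ in the other variables. This pattern determines the polynomials of degree $q'$. So the divided difference on one of its rows can be perturbed slightly into a vector $\xi$ on the selected sites that annihilates $\cP_{q'}$. By continuity of $Y$, $|\xi(Y)|\geq c$. Hence $Q_u\geq cn\rho^{-2\nu}$. \smallskip

\emph{Step 4: conclusion.} Outside $\cG$, either $\lambda\rho\geq1$, or $\bar\rho=\rho$ and some $\delta_i$ equals $1$. In both cases Step 3 gives $Q_u\geq cn\bar\rho^{-2\nu}$. With (\ref{Eq:detlow}), we get $\ell\leq\nu n\log\rho_0+Cn=:\ell_\circ$.

On $\cW$, compute $\ell$ from $W^\top\Sigma_uW=I+o(1/n)$. Since $|y|^2\leq Cn$, we get $\ell\geq\ell_\circ-Cn$.
\end{proof}

\subsection{The center of the funnel}

On $\sharp$-contrasts, the form $\cV_u$ remains finite at $\lambda=0$. Let $S_v^\flat$ be its matrix there.

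\begin{lem}\label{Lem:poisson}
For fixed $v$ and $v'$,
\[
\frac1n\log\frac{\det S_v^\flat}{\det S_{v'}^\flat}\to0,\qquad\frac1n\Tr\big((S_v^\flat)^{-1}S_{v'}^\flat\big)\to e^{2K(v-v')}.
\]
\end{lem}

\begin{proof}
Let $\phi,\phi'$ be even, positive, continuous functions on $\R^r\setminus\{0\}$ that are homogeneous of degree $-2s$. For a finite design $X$, let $Z(X)=\log\det S^\sharp[\phi]-\log\det S^\sharp[\phi']$. Let $\tau^2_\phi(x\mid X)$ be the infimum of $\int|\hat\xi|^2\phi$ over the $\sharp$-contrasts on $X\cup\{x\}$ with coefficient $1$ at $x$. If such contrasts exist, adding the site $x$ changes $Z$ by
\[
\log\{\tau^2_\phi(x\mid X)/\tau^2_{\phi'}(x\mid X)\},
\]
and otherwise $Z$ is unchanged. The increment is bounded by $\sup|\log(\phi/\phi')|$.

For a Poisson design of intensity $k$, the derivative of $\E Z$ in $k$ is the mean increment at a uniform point $x$. Dilation by $k^{1/r}$ about $x$ leaves the ratio unchanged. It turns the design into the restriction of a unit Poisson process $X_\infty$ to a domain that increases to $\R^r$. The variances decrease to $\tau^2_\phi(0\mid X_\infty)$ and $\tau^2_{\phi'}(0\mid X_\infty)$, which are positive by testing against a bump.

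Bounded increments imply that the design of size $n$ has the same mean as the Poisson design up to $O(\sqrt n)$. They also give variance $O(n)$, by the Efron--Stein inequality. Hence
\[
Z/n\to\Phi(\phi,\phi'):=\E\log\frac{\tau^2_\phi(0\mid X_\infty)}{\tau^2_{\phi'}(0\mid X_\infty)}=\Phi(\phi)-\Phi(\phi'),
\]
where $\Phi(\phi)=\Phi(\phi,\phi_0)$ and $\phi_v(\omega)=|e^{-v}\omega|^{-2s}$.

The law of $X_\infty$ is invariant under every $U\in SL_r(\R)$, so $\Phi(\phi\circ U,\phi'\circ U)=\Phi(\phi,\phi')$. Thus $\Phi(\phi\circ U)-\Phi(\phi)$ does not depend on $\phi$ and defines a homomorphism from $SL_r(\R)$ to $\R$. It is zero, because this group is perfect. This proves the first limit.

The function $\Phi$ is concave, continuous and rotation invariant, and $\Phi(b\phi_0)=\log b$. Averaging over rotations gives $\Phi(\phi)\leq\log\int\phi\,d\varsigma$. So, for small $b$ of either sign,
\[
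\Phi(\phi_v+b\phi_{v'})-\Phi(\phi_v)=\Phi(\phi_0+b\phi_{v'-v})\leq b\int\phi_{v'-v}\,d\varsigma .
\]
The matrix $G=(S_v^\flat)^{-1}S_{v'}^\flat$ has bounded eigenvalues, so $\log\det(I+bG)\geq b\Tr G-Cnb^2$. Letting $b\to0$ from both sides gives $n^{-1}\Tr G\to\int|e^{v-v'}\omega|^{-2s}d\varsigma$. The map $\omega\mapsto e^{v-v'}\omega/|e^{v-v'}\omega|$ has Jacobian $|e^{v-v'}\omega|^{-r}$ on the sphere, and turns this integral into $e^{2K(v-v')}$.
\end{proof}

We will use a standard consequence of Taylor's formula. If a function is uniformly small and its derivatives of order $k+1$ are bounded, then its derivatives of order at most $k$ are uniformly small.

\begin{cor}\label{Cor:info}
Fix $M$ and $w\in\R^r$. Let $w^\perp$ be the projection of $w$ on $\mathbf 1^\perp$, and $A_w=\sum_iw_iA_i$. Then $\|A_w^\circ\|_2^2/n\to2J|w^\perp|^2$ uniformly on $\{\Psi\leq M\}$.
\end{cor}

\begin{proof}
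The matrix $A_w^\sharp$ is a compression of $A_w$ to a subspace of bounded codimension, so passing to it changes $\|A_w^\circ\|_2^2$ by $O(1)$. By the trace bounds of Lemma \ref{Lem:trace}, moving $t$ to $-\infty$ changes it by $o(n)$.

Let $m^\sharp$ be the size of $S_v^\flat$. At $\lambda=0$, the quantity $\|A_w^\circ\|_2^2/m^\sharp$ is the second derivative in direction $w^\perp$, at $v'=v$, of
\[
v'\mapsto\frac1{m^\sharp}\log\frac{\det S_{v'}^\flat}{\det S_v^\flat}+\log\Big\{\frac1{m^\sharp}\Tr\big((S_{v'}^\flat)^{-1}S_v^\flat\big)\Big\}.
\]
This function tends to $2K(v'-v)$ and has bounded derivatives of all orders in $(v,v')$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:center}]
(i) The same two reductions, with Lemma \ref{Lem:poisson}, give $\log\det\tilde S_u-\log\det\tilde S_{u^0}=o(n)$ on $\{|v|\leq M,\ \lambda^{2s}\leq n\}$. They also give $n^{-1}\Tr\Gamma_{t^0,v}\to e^{2K(v-v^0)}$. The conditional variance of $Q_{t^0,v}$ is $O(n)$, and $\log Q$ is Lipschitz in $v$. Summing (\ref{Eq:sup}) over unit intervals, we obtain
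\begin{equation}\label{Eq:Qlim}
\sup_{|v|\leq M,\ t\leq t'}\big|Q_u/n-e^{2K(v-v^0)}\big|\leq o(1)+Ce^{2st'}/n
\end{equation}
for any given $t'$ with $e^{2st'}\leq n$. By (\ref{Eq:det}), the function in (i) is uniformly small. So are its derivatives, by (\ref{Eq:der}).

(ii) On $\{\Psi\leq M\}$ we have $Q_u\leq Cn$ by (\ref{Eq:Qup}), so $\rho_0^{2s}Q_u\to0$. Lemmas \ref{Lem:local}(b) and \ref{Lem:design} show that the minimizer in (\ref{Eq:mono}) has $\|g\|_{L^2}\geq c$. Hence
\[
\partial_t\ell=-\tfrac12\Tr A_t-\frac m{2Q_u}\partial_tQ_u\leq C\Lambda\lambda^2-c\lambda^{2s}.
\]
Since $1-1/s>1-2/r$, the first term is negligible when $\lambda^{2s}\geq n^{1-\eta}$ and $\eta$ is small.
\end{proof}

\subsection{The ridge}

\begin{proof}[Proof of Proposition \ref{Prop:ridge}]
At $u^0$, the score in a direction $w\perp\mathbf 1$ is $\frac m2\zeta^\top A_w^\circ\zeta/|\zeta|^2$. The matrix $A_w^\circ$ is bounded. By Corollary \ref{Cor:info} and Lyapunov's theorem, the score divided by $\sqrt n$ tends in law to $\cN(0,J|w|^2)$. With Proposition \ref{Prop:center}(i), this gives the limit law of $\hat v(t^0)$ and $|\ell_*(t^0)|\leq C$.

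Decrease $\eta$ and put $\bar D=D\log^2n$. By (\ref{Eq:sup}) and a union bound, $|\partial_tQ|+|\partial_t\nabla_v\ell|\leq C\bar D(t)$ for $|v-v^0|\leq1$ and $t\leq t_\epsilon$. So $|\hat v'|\leq C\bar D/n$. This proves (i), because $\Lambda\log^2n=o(\sqrt n)$. It also shows that
\[
|\hat v(t)-v^0|+|Q_{t,v^0}/m-1|\leq C\{n^{-1/2}+\bar D(t\vee0)/n\}.
\]
Now $\ell_*'(t)=\partial_t\ell(t,\hat v(t))$ and $\partial_t\ell(t,v^0)-\cL_n'(t)=\frac12(1-m/Q)\partial_tQ$. Therefore
\begin{equation}\label{Eq:profile}
|\ell_*'-\cL_n'|\leq C\bar D(t)\{n^{-1/2}+\bar D(t\vee0)/n\}=
\begin{cases}o(1)\lambda^\eta,&t\leq0,\\ o(1)\lambda^{2s},&1\leq\lambda^{2s}\leq n^{1-\eta}.\end{cases}
\end{equation}
In the second case we used $\Lambda^2\lambda^4/n=\lambda^r(\lambda n^{-1/r})^{4-r}\log^2n$. It remains to study $\cL_n'$. From now on $v=v^0$. \smallskip

\emph{Bounded or negative $t$.} Let $t\leq T$. We have $\cL_n'=at_-'-\frac12\Tr\tilde A_t-\frac12\zeta^\top\partial_t\Gamma\zeta$. Integrating Lemma \ref{Lem:trace} from $t^0$ gives $\|\Gamma-I\|_2\leq C$. Differentiating $\Gamma$ in the rescaled basis then gives
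\[
|\Tr\tilde A_t+\Tr\partial_t\Gamma|\leq\|\tilde A_t\|_2\|\Gamma-I\|_2+C\lambda^\eta\leq C\lambda^\eta .
\]
The centered form $\zeta^\top\partial_t\Gamma\zeta-\Tr\partial_t\Gamma$ and its derivative have standard deviation $O(\lambda^\eta)$. Apply Sobolev's inequality on unit intervals and a union bound. With a smaller $\eta$, we get $|\cL_n'-a|\leq C\lambda^\eta$ for all $t\leq T$. With (\ref{Eq:profile}), this proves the last bound of (ii).

Given the sites, $e^{\cL_n(t)}$ is a nonnegative martingale in $n$, so it converges almost surely. Since $\cL_n(t^0)=0$, the derivative bound makes the limit of $\cL_n$ finite and continuous, and the convergence locally uniform in probability. With (\ref{Eq:profile}), this proves (iii). \smallskip

\emph{Large $t$.} Let $t\in[j,j+1]$, with $j\geq\max(t^0,0)$ and $e^{2sj}\leq n^{1-\eta}$. On an enlarged probability space write $Y=Y_1+Y_2$, with independent terms of spectral densities $\varphi_{j+1,v^0}$ and $\varphi_{u^0}-\varphi_{j+1,v^0}$. Split $z=z_1+z_2$ accordingly and put $G_t=\partial_tS_u^{-1}$. Then
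\[
-2\cL_n'(t)=(z_1^\top G_tz_1+\Tr A_t)+2z_1^\top G_tz_2+z_2^\top G_tz_2 .
\]
By the Frobenius bound in Lemma \ref{Lem:trace}, the first term has mean $O(\lambda^r)$ and standard deviation $O(\lambda^{r/2})$. By that bound and (\ref{Eq:low}), the second term, which is centered, has standard deviation $O(\lambda^s)$. Their derivatives in $t$ obey the same variance bounds. So their suprema over $[j,j+1]$ have expectation $O(\lambda^r+\lambda^s)$.

By (\ref{Eq:mono}), the third term is at least $c\lambda^{2s}\|g\|_{L^2}^2$, where $g$ is the minimizer associated with $Y_2$. Lemmas \ref{Lem:local}(b) and \ref{Lem:design} give
\[
C\|g\|_{L^2}^2\geq c-\frac1n\sum_lY_1(x_l)^2-C\rho_0^{2s}\,z_2^\top S_{j+1,v^0}^{-1}z_2 .
\]
The subtracted terms do not depend on $t$, and have expectations $O(\lambda^{-2\nu})$ and $O(\rho_0^{2\nu})$.

Hence $\cL_n'\leq-c\lambda^{2s}$ on $[j,j+1]$, except with probability $C(e^{-\eta j}+n^{-\eta})$. Sum over the $O(\log n)$ integers $j\geq T_0$, with $T_0$ large, and use (\ref{Eq:profile}). The range $\lambda^{2s}\geq n^{1-\eta}$ is covered by Proposition \ref{Prop:center}(ii).
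\end{proof}

\section{Proofs of Section \ref{Sec:prior}}\label{App:prior}

\begin{proof}[Proof of Proposition \ref{Prop:flat}]
The first limit is Corollary \ref{Cor:info} with $w=e_i$. By (\ref{Eq:der}), the second derivatives of $f_i^2/n$ are bounded, so its gradient tends to zero uniformly.
\end{proof}

To prove Proposition \ref{Prop:lines}, we compute $f_i$ and $\ell$ from $W^\top\Sigma_uW$. By Lemma \ref{Lem:local}(a),
\begin{equation}\label{Eq:eig}
\Sigma_u\succeq n^{-C}\min(1,\mu_{\max})^{2\nu}I .
\end{equation}
For two sites at distance $\rho=|\mu(x_j-x_l)|$, we have
\begin{equation}\label{Eq:entry}
\partial_i(\Sigma_u)_{jl}=\rho\kappa'(\rho)\,\frac{\mu_i^2(x_j-x_l)_i^2}{\rho^2}\leq0 .
\end{equation}

\subsection{Low correlation}

\begin{proof}[Proof of Proposition \ref{Prop:lines}(i)]
The upper bound follows from (\ref{Eq:eig}), since all entries (\ref{Eq:entry}) have the same sign.

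For the lower bound, let $u\in\cW$ and let the pair $(j,l)$ maximize $|\partial_i(\Sigma_u)_{jl}|$. Call the maximum $b$, so that $|\partial_iR|\leq n^2b$. We have $\mu_{\max}\geq cn^{1/4}$, and $\Delta\leq Cn^{-1/r}\mu_{\max}$ by the pigeonhole principle. Comparing with the closest pair in (\ref{Eq:entry}) shows that every pair at distance at least $c\mu_{\max}$ has an entry $o(b)$.

Divide the first $4p$ sites into four groups, each almost surely unisolvent for $\cP_q$. These sites differ by more than some $2c$ in every coordinate. In a coordinate where $\mu$ is largest, each of $x_j$ and $x_l$ is within $c$ of at most one of them. So two groups stay at least $c$ away from both.

Use one of these groups to complete the unit mass at $x_j$ into a bounded contrast $\xi$, and the other to complete the unit mass at $x_l$ into $\xi'$. The supports are disjoint. Thus $|\xi^\top\partial_i\Sigma_u\xi'|=b(1+o(1))$, while $\xi^\top\Sigma_u\xi'$ is smaller than any power of $1/n$. Taking the traceless part subtracts $b'\Sigma_u$ with $|b'|\leq n^Cb$. Since $\|\Sigma_u\|\leq2$,
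\[
f_i\geq\tfrac12\|W^\top(\partial_i\Sigma_u-b'\Sigma_u)W\|_2\geq cb . \qedhere
\]
\end{proof}

\subsection{High correlation}

\begin{proof}[Proof of Proposition \ref{Prop:lines}(ii)]
By (i), the part of the line where $\mu_{\max}\geq1$ has prior mass at most $n^C$. So assume that $u_i\leq0$ and $b:=\max_{j\neq i}u_j\leq0$.

Suppose $q\geq d$. The polynomial terms of (\ref{Eq:series}) with $j\leq d$ vanish in $W^\top\Sigma_uW$. We may thus replace $\kappa$ by $\alpha_0'\rho^{2\nu}+O(\rho^{2d+2})$. The fraction in (\ref{Eq:entry}) is within $Cn^6e^{-2|u_i-b|}$ of $0$ if $u_i\leq b$, and of $1$ if $u_i\geq b$. In the second case subtract $2\nu\Sigma_u$ from $\partial_i\Sigma_u$, which does not change $f_i$. By (\ref{Eq:eig}),
\[
f_i\leq n^C\big(e^{-2|u_i-b|}+e^{2(d+1-\nu)u_i}\big).
\]
The whole line therefore has prior mass at most $n^C$.

Suppose $q<d$. The eigenvalues of $\mu_{\max}^{-2\nu}W^\top\Sigma_uW$ are at least $n^{-C}$. The largest is at least $c\mu_{\max}^{2d-2\nu}$. To see this, take $\beta=de_j$ with $\mu_j=\mu_{\max}$, and test $\xi_\beta$ against $g(\mu x)$, where $g$ is a fixed smooth compactly supported function equal to $x^\beta$ on the cube.

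By (\ref{Eq:series}), a fixed $\sharp$-contrast has bounded variance under $\mu_{\max}^{-2\nu}\Sigma_u$. So the quadratic form of the data is bounded below in this normalization. It follows that
\begin{equation}\label{Eq:vanish}
\ell(u)\leq(\nu-d)\max_ju_j+Cn\log n .
\end{equation}
By (\ref{Eq:der}), (\ref{Eq:eig}) and (\ref{Eq:entry}), $f_i\leq n^C\min(1,e^{\eta u_i-2\nu b})$. Hence $\{u_i\leq0\}$ has prior mass at most $n^C(1+|b|)$, which suffices if $b\geq-n^3$. If $b<-n^3$, the interval $[-n^3,0]$ has prior mass at most $n^C$, and (\ref{Eq:vanish}) gives $\int_{u_i\leq-n^3}e^\ell f_i\,du_i\leq e^{-cn^3}$.
\end{proof}

\end{appendices}

\end{document}
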